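\documentclass[aps,amsmath,amssymb,onecolumn]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The spectral cost of clustering in graphs of low density}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask how fast a clustered graph can mix and how well it can synchronize. Consider graphs with $N$ vertices and maximum degree $k$ in which all but a vanishing fraction of the vertices lie in at least $ck^2/2$ triangles, with $1/2<c<1$. We prove that, as $k/N\to0$, the second adjacency eigenvalue is at least $k(1+\sqrt{2c-1})/2-o(k)$ and the Laplacian eigenratio is at least $(1+\sqrt{2c-1})/(1-c)-o(1)$. Both bounds are attained by explicit regular graphs of growing degree and diameter two. For regular graphs of which only the average clustering is prescribed, in the same range and limit, we determine the optimal eigenratio to within an additive error of one. At lower clustering a quantization appears. For regular graphs with $k/N\to0$, the average clustering and the normalized second eigenvalue can have the same positive limit only if this limit is the reciprocal of an integer. We determine the smallest possible difference between them to within a factor of five, and exactly when the least eigenvalue is $o(k)$ in absolute value.
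\end{abstract}

\maketitle

\section{Introduction}

In social, biological and technological networks, two agents with a common neighbour are often neighbours themselves. The probability of this event is the \emph{clustering coefficient}. Watts and Strogatz~\cite{WS} showed that a large clustering coefficient is compatible with short distances: a few random shortcuts bring all the vertices of a lattice close together and leave most of its triangles intact.

The processes that take place on a network, however, are governed by eigenvalues. The speed of a random walk depends on the spectral gap, and the stability of synchronous motion depends on a ratio of Laplacian eigenvalues~\cite{PC,BP}. Short distances do not make these quantities favourable~\cite{NMLH}. Risau-Gusman~\cite{RG} made this very clear by studying dense partially random graphs (hereafter DPRGs), which are rewired lattices whose degree is proportional to their size. In this family the degree and the average distance stay fixed while the mixing rate changes and the synchronization threshold is crossed. He concluded that further quantities must be involved.

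One quantity that does change along this family is the clustering, which decreases as the spectral gap opens. Simulations of other models also indicate that triangles hinder global synchronization~\cite{MM,WZXK}. Statistics of this kind cannot guarantee synchronizability, because a small bottleneck is enough to destroy it~\cite{ABJ}, but they can rule it out. This leads to an extremal problem: \emph{among all graphs with a given clustering, how large can the spectral gap be, and which graphs synchronize best?}

The closest result known to us is due to Chapman, Linial and Peled~\cite{CLP}. For large $k$-regular graphs in which every edge lies in exactly $b$ triangles, they proved that the second eigenvalue satisfies
\begin{equation}
\lambda_2\ge b+2\sqrt{k-b-1}-o(1).
\label{eq.clp}
\end{equation}
They showed that this is attained by graphs whose neighbourhoods are unions of equal cliques, and that it is not attained if the neighbourhoods are expanders. For large degree, with clustering $c=b/k$, Eq.~(\ref{eq.clp}) reads $\lambda_2/k\ge c-o(1)$. Other works show that many triangles produce neighbourhoods of small conductance~\cite{GS} and dense clusters~\cite{GRS,BBS}.

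In this article we find the sharp bound for graphs of small density in which almost every vertex has clustering at least $c>1/2$, clustering being normalized by the maximum degree $k$. It is
\begin{equation}
\frac{\lambda_2}{k}\ge\frac{1+\sqrt{2c-1}}{2}-o(1)
\label{eq.main}
\end{equation}
(Theorem~\ref{th.main}). For $c$ close to $1$, the gap is therefore at most about half of what Eq.~(\ref{eq.clp}) allows at large degree. Equality is reached, as the degree grows, by graphs in which every vertex belongs to two cliques of unequal size. The same graphs are optimal for synchronization.

We also prove three results for regular graphs of small density that need no uniformity of the clustering. For average clustering above $1/2$, the optimal eigenratio is determined to within an additive error of one (Theorem~\ref{th.avg}). The bound $\lambda_2/k\ge c>0$ can be asymptotically tight only for $c=1,1/2,1/3,\dots$, and its defect is determined to within a factor of five (Theorem~\ref{th.quant}). Finally, if the least eigenvalue is $o(k)$ in absolute value, the optimal curve is found exactly for every value of the clustering (Theorem~\ref{th.psd}).

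Section~\ref{sec:model} contains the definitions and the optimal graphs. Section~\ref{sec:top} deals with distances and triangles, and contains the inequality on which Eq.~(\ref{eq.main}) rests. The spectral bounds are proved in Section~\ref{sec:spec}. They are applied to random walks and oscillators in Section~\ref{sec:app}, and Section~\ref{sec:conc} states what remains open.

\section{The model}
\label{sec:model}

Let $G$ be a simple graph with $N$ vertices and maximum degree $k\ge1$. We call $\gamma=k/N$ its \emph{density}. The limit $\gamma\to0$ covers sparse graphs, and also dense graphs whose degree is a small fraction of their size. The set of neighbours of $v$ is $\Gamma_v$. The adjacency matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. We define
\begin{equation}
c_v=\frac{(A^3)_{vv}}{k^2},\qquad C=\frac1N\sum_v c_v,\qquad \mu=\frac{\lambda_2}{k}.
\end{equation}
For a regular graph, $c_v$ and $C$ are the local and average clustering coefficients of Ref.~\cite{WS}, multiplied by $1-1/k$. We write $T_{vy}=(A^2)_{vy}$ for the number of common neighbours of $v$ and $y$.

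The \emph{eigenratio} $R$ is the largest eigenvalue of the Laplacian divided by its second smallest one, with $R=\infty$ for a disconnected graph. The Laplacian has a diagonal entry equal to $k$, and as a quadratic form it is at most $kI-A$. Therefore
\begin{equation}
R\ge\frac1{1-\mu}.
\label{eq.Rmu}
\end{equation}

The optimal graphs are built as follows. Fix $s\ge2$ positive numbers $a_1,\dots,a_s$ with sum $1$. Take integers $q\ge2$ and $m\ge1$, and put $q_i=\lceil q/a_i\rceil$. The graph $H_{q,m}(a_1,\dots,a_s)$ has vertex set
\begin{equation}
\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_s}\times\mathbb Z_m ,
\end{equation}
and two distinct vertices are joined if they agree in at least one of the first $s$ coordinates. One can think of agents with $s$ attributes, who interact when they share one of them. For $s=2$ and $m=1$ this is the graph of the moves of a rook on a rectangular board.

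The graph is vertex-transitive, with $k+1=N[1-\prod_i(1-1/q_i)]$. Since $N\ge q^2$, we have $\gamma=q^{-1}+O(q^{-2})$. Here and below, error terms for these graphs depend on the $a_i$ but not on $m$. Letting $m\to\infty$ at fixed $q$ gives dense graphs.

\section{Topological properties}
\label{sec:top}

\subsection{Average distance}

Two nonadjacent vertices $u,w$ of $H_{q,m}$ are both adjacent to any vertex whose first two coordinates are $u_1$ and $w_2$. The diameter is thus $2$, and the average distance is $2-k/(N-1)$. This is the least value possible for degree $k$, and it is asymptotically the value found for DPRGs~\cite{RG}.

\subsection{Clustering coefficient}

In $H_{q,m}$, the neighbours that agree with $v$ in coordinate $i$ form a clique with $(a_i+O(\gamma))k$ vertices. Two of these cliques share $O(\gamma k)$ vertices. Suppose that an edge $yz$ of $\Gamma_v$ lies in none of them. Then $z$ agrees with $v$ in one coordinate and with $y$ in a different one, which leaves $O(\gamma k)$ choices of $z$ for each $y$. Hence
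\begin{equation}
c_v=\sum_i a_i^2+O(\gamma).
\label{eq.cH}
\end{equation}

For a general graph, the triangles are controlled by the following inequality. The sign condition on $\phi$ is used in the proof, so it does not assert an ordering between two matrices.

\begin{lemma}
\label{lem.key}
For every graph of maximum degree $k$ and every vector $\phi$ with nonnegative entries,
\begin{equation}
\sum_v (A^3)_{vv}\,\phi_v^2\le\|A\phi\|^2+\|k\phi-A\phi\|^2 .
\label{eq.key}
\end{equation}
\end{lemma}

\begin{proof}
For $a,b,b'\ge0$ define
\begin{align}
h(a,b)&=(b-a)\min(a,b),\\
E(a,b,b')&=a^2-(a-b)b'-(a-b')b+h(a,b)+h(a,b').
\end{align}
The function $h$ is antisymmetric and $h(a,0)=0$. The function $E$ is symmetric in $b,b'$, and expanding it gives
\begin{equation}
E(a,b,b')=
\begin{cases}
(a-b-b')^2 & \text{if } b,b'\le a,\\
b'^2+2b'(b-a) & \text{if } b'\le a\le b,\\
2bb'-a^2 & \text{if } a\le b,b'.
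\end{cases}
\end{equation}
Thus $E\ge0$ in every case.

Fix a vertex $v$. If its degree is less than $k$, complete $\Gamma_v$ to a set of $k$ points by adding auxiliary points. These carry the value $\phi=0$ and are adjacent to no point of the set. Call an ordered pair $(y,z)$ of points of this set \emph{open} if $y$ and $z$ are not adjacent. In particular, $(y,y)$ is open. There are $k^2-(A^3)_{vv}$ open pairs.

Write
\begin{equation}
m_v=(A\phi)_v,\qquad S_{vy}=\sum_{z\in\Gamma_v\cap\Gamma_y}\phi_z .
\end{equation}
A true neighbour $y$ forms an open pair with $k-T_{vy}$ points $z$, and the values $\phi_z$ at these points add up to $m_v-S_{vy}$. For an auxiliary $y$ they add up to $m_v$. The sum of $\phi_v-\phi_y$ over all $k$ points is $k\phi_v-m_v$. Summing $E(\phi_v,\phi_y,\phi_z)\ge0$ over the open pairs therefore gives
\begin{equation}
0\le\bigl[k^2-(A^3)_{vv}\bigr]\phi_v^2-2m_v(k\phi_v-m_v)+2\sum_{y\in\Gamma_v}J_{vy},
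\label{eq.local}
\end{equation}
where
\begin{equation}
J_{vy}=(\phi_v-\phi_y)S_{vy}+h(\phi_v,\phi_y)(k-T_{vy}).
\end{equation}
Since $S$ and $T$ are symmetric, $J_{vy}=-J_{yv}$. The last term of Eq.~(\ref{eq.local}) therefore disappears when we sum over $v$. Finally,
\[
k^2\phi_v^2-2m_v(k\phi_v-m_v)=m_v^2+(k\phi_v-m_v)^2 ,
\]
which gives Eq.~(\ref{eq.key}).
\end{proof}

\section{Spectrum of the graph}
\label{sec:spec}

It is convenient to describe the spectrum by the measure
\begin{equation}
\nu=\gamma\sum_{i=1}^N(\lambda_i/k)^2\,\delta_{\lambda_i/k}
\end{equation}
on $[-1,1]$. Its total mass $|\nu|$ is the mean degree divided by $k$, so $|\nu|\le1$, with equality for regular graphs. Each eigenvalue contributes a mass of at most $\gamma$. Counting closed walks of length three gives
\begin{equation}
\int t\,d\nu(t)=C .
\label{eq.mean}
\end{equation}
For $\mu\ge0$ this implies the elementary bound $C\le\mu+\gamma$. For regular graphs, Eq.~(\ref{eq.mean}) identifies $C$ with the spectral transitivity of Ref.~\cite{BBS}.

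\subsection{Overlapping cliques}

\begin{proposition}
\label{prop.H}
As $q\to\infty$, uniformly in $m$, the graph $H_{q,m}(a_1,\dots,a_s)$ satisfies Eq.~(\ref{eq.cH}) and
\begin{equation}
\mu=\max_i a_i+O(\gamma),\qquad \frac{\lambda_N}{k}=O(\gamma),\qquad R=\frac1{1-\max_i a_i}+O(\gamma).
\end{equation}
\end{proposition}

\begin{proof}
If $\mathbf J_n$ is the $n\times n$ matrix of ones, then
\[
A+I=\mathbf J_N-(\mathbf J_{q_1}-I)\otimes\dots\otimes(\mathbf J_{q_s}-I)\otimes\mathbf J_m .
\]
On the vectors orthogonal to the constants, the nonzero eigenvalues of this matrix are
\[
(-1)^{|S|+1}\,m\prod_{i\notin S}(q_i-1),\qquad \emptyset\ne S\subseteq\{1,\dots,s\}.
\]
For $S=\{i\}$ this is $(a_i+O(\gamma))k$, and for $|S|\ge2$ it is $O(\gamma k)$. The statements follow because $1/k=O(\gamma)$ and $R=(k-\lambda_N)/(k-\lambda_2)$.
\end{proof}

By convexity, the maximum of $\sum a_i^2$ under the constraints $0\le a_i\le x$ and $\sum a_i\le1$ is
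\begin{equation}
F(x)=rx^2+(1-rx)^2,\qquad r=\lfloor1/x\rfloor .
\label{eq.F}
\end{equation}
It is reached at $(x,\dots,x,1-rx)$, where a final zero is omitted. So for every $0<x<1$ there are regular graphs with $\gamma\to0$, $\mu\to x$, $R\to1/(1-x)$ and $c_v\to F(x)$. The function $F$ consists of parabolic arcs that meet the diagonal at the points $1/r$. Its shape recalls the solution of the triangle density problem~\cite{Raz}.

\subsection{Uniformly high clustering}

On $[1/2,1]$ the function $F$ is the polynomial $f(x)=x^2+(1-x)^2$. For $1/2<c<1$ we put
\begin{equation}
\mu_*(c)=\frac{1+\sqrt{2c-1}}2,\qquad R_*(c)=\frac1{1-\mu_*(c)}=\frac{1+\sqrt{2c-1}}{1-c},
\end{equation}
so that $f(\mu_*(c))=c$.

\begin{theorem}
\label{th.main}
For each $c\in(1/2,1)$ there are constants $K,\kappa>0$ with the following property. Let $G$ be a graph of maximum degree $k$ in which $c_v\ge c$ for all but at most $\eta N$ vertices.

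(a) If $1/2\le x\le1$ and $n_x$ is the number of eigenvalues larger than $xk$, then
\[
x\ge\mu_*(c)-K(n_x\gamma+\eta)^\kappa .
\]

(b) The second eigenvalue satisfies
\[
\mu\ge\mu_*(c)-K(\gamma+\eta)^\kappa .
\]

(c) Along any sequence of such graphs with $\gamma\to0$ and $\eta\to0$,
\[
\liminf\mu\ge\mu_*(c),\qquad\liminf R\ge R_*(c).
\]
There is a sequence of regular graphs of diameter two, with $\eta=0$, $\gamma\to0$ and $k\to\infty$, for which $\mu\to\mu_*(c)$ and $R\to R_*(c)$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem.key} to vectors generated by a lazy walk. They are nonnegative, and they emphasize the top of the spectrum, as in the moment proof of the Alon--Boppana bound~\cite{HLW}.

(a) Let $\delta$ be any positive number with $\delta\ge n_x\gamma+\eta$. It suffices to prove that $x\ge\mu_*-K\delta^\kappa$. We may assume that $x<\mu_*$ and, by taking $K$ large, that $\delta\le(c-1/2)/2$. Then
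\[
C\ge c-\eta\ge c',\qquad c'=\frac{2c+1}4>\frac12 .
\]

Let $P=A/k$. For an integer $n\ge0$ put $B=P^2(I+P)^{2n}$. After division by $k^2$, Lemma~\ref{lem.key} states that $\sum_vc_v\phi_v^2\le\langle\phi,f(P)\phi\rangle$. We apply it to each column of the nonnegative symmetric matrix $P(I+P)^n$ and add the results:
\begin{equation}
\gamma\sum_vc_vB_{vv}\le\gamma\operatorname{Tr}[Bf(P)]=\int f(t)(1+t)^{2n}d\nu(t).
\label{eq.trace}
\end{equation}
Both sides will be compared with
\[
Z=\gamma\operatorname{Tr}B=\int(1+t)^{2n}d\nu(t).
\]
By Eq.~(\ref{eq.mean}), $1/2<C\le|\nu|\le1$. Jensen's inequality then gives
\begin{equation}
Z\ge|\nu|\left(1+\frac C{|\nu|}\right)^{2n}\ge\frac12(1+c')^{2n}.
\label{eq.Z}
\end{equation}

We have $0\le B_{vv}\le4^n(P^2)_{vv}\le4^n/k$. Discarding the exceptional vertices, we see that the left side of Eq.~(\ref{eq.trace}) is at least $cZ-\eta4^n$.

The integral on the right is split into three parts. On $[1-x,x]$ we have $f(t)\le f(x)$. On $[-1,1-x)$ we have $f\le5$ and $0\le1+t\le3/2$. On $(x,1]$ we have $f\le1$, and this interval has mass at most $n_x\gamma$. It follows that
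\begin{equation}
[c-f(x)]\,Z\le5(9/4)^n+\delta4^n .
\end{equation}
Choose $n=\lfloor\log(1/\delta)/\log(16/9)\rfloor$, so that $\delta4^n\le(9/4)^n$. With $\rho=3/(2+2c')<1$, Eq.~(\ref{eq.Z}) yields
\[
c-f(x)\le12\rho^{2n}\le12\rho^{-2}\delta^\kappa,\qquad\kappa=\frac{\log(1/\rho)}{\log(4/3)} .
\]
On the other hand,
\[
c-f(x)=2(\mu_*-x)(\mu_*+x-1)\ge(\mu_*-x)\sqrt{2c-1}.
\]
This proves (a).

(b) Apply (a) with $x=\max(\mu,1/2)$, for which $n_x\le1$. If $\mu\ge1/2$ this is the claim. Otherwise it shows that $K(\gamma+\eta)^\kappa\ge\mu_*-1/2$. Since $\mu\ge-1$, the claim then holds after enlarging $K$.

(c) The lower bounds follow from (b) and Eq.~(\ref{eq.Rmu}). For any $a\in(\mu_*,1)$, the graph $H_{q,m}(a,1-a)$ has $c_v\ge c$ at every vertex when $q$ is large. Let $a$ decrease to $\mu_*$ and $q$ grow sufficiently fast, and use Proposition~\ref{prop.H}.
\end{proof}

Part (a) shows that the obstruction involves many modes. If $\eta=0$ and $x<\mu_*(c)$ is fixed, at least a constant times $N/k$ eigenvalues exceed $xk$. This is the analogue of Serre's form of the Alon--Boppana bound~\cite{HLW}.

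\subsection{Average clustering}

The weights $B_{vv}$ vary from vertex to vertex, which is why Theorem~\ref{th.main} requires a bound on almost every $c_v$. For a regular graph and $n=0$ the weights are equal. In this case Eq.~(\ref{eq.trace}) is a counting inequality of the type introduced by Goodman~\cite{Good}, and it almost determines the optimal eigenratio.

\begin{theorem}
\label{th.avg}
Every regular graph satisfies
\begin{equation}
R\ge\frac{2(C-\gamma)}{1-C}.
\label{eq.avg}
\end{equation}
Consequently, among sequences of regular graphs with $\gamma\to0$ and $C\to c\in(1/2,1)$, the infimum of $\liminf R$ lies between $R_*(c)-1$ and $R_*(c)$.
\end{theorem}

\begin{proof}
We may assume that the graph is connected. For $n=0$, Eq.~(\ref{eq.trace}) reads $\int t\,d\nu\le\int f(t)\,d\nu$. In terms of $y=1-t$, this is
\[
\int y^2d\nu\ge\frac12\int y\,d\nu=\frac{1-C}2 .
\]
The probability measure $\nu$ has mass $\gamma$ at $y=0$. The rest lies in an interval $a\le y\le b$ with $b/a=R$ and $b\ge1$. Integrating $(y-a)(b-y)\ge0$ over this interval, we obtain
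\[
ab(1-\gamma)\le(a+b)(1-C)-\int y^2d\nu\le\left(a+b-\tfrac12\right)(1-C).
\]
Moreover,
\[
\frac{a+b-1/2}{ab}=\frac1b+R\left(\frac1b-\frac1{2b^2}\right)\le1+\frac R2 .
\]
Hence $1-\gamma\le(1-C)(1+R/2)$, which is Eq.~(\ref{eq.avg}). With $\sigma=\sqrt{2c-1}$ we have
\[
R_*(c)-\frac{2c}{1-c}=\frac{2\sigma}{1+\sigma}<1,
\]
and Proposition~\ref{prop.H} provides the upper bound.
\end{proof}

\subsection{Lower clustering}

Let $g(u)=\{u\}(1-\{u\})$, where $\{u\}$ is the fractional part of $u$. With $r=\lfloor1/x\rfloor$, the distance from the curve of Eq.~(\ref{eq.F}) to the diagonal is
\begin{equation}
\Delta(x)=x-F(x)=(1-rx)\bigl((r+1)x-1\bigr)=x^2g(1/x).
\end{equation}
This function is continuous on $(0,\infty)$, its slope lies in $[-1,1]$, and it vanishes exactly when $1/x$ is an integer. We now show that a fixed fraction of this defect is unavoidable.

We shall use the following consequence of the spectral decomposition. If $G$ is regular, $x\ge0$ and $\mu\le x$, then every real vector $\phi$ satisfies
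\begin{equation}
\langle\phi,A\phi\rangle\le xk\|\phi\|^2+\gamma\Bigl(\sum_v\phi_v\Bigr)^2 .
\label{eq.mix}
\end{equation}
In particular, a subgraph induced by at most $Mk$ vertices has largest eigenvalue at most $(x+M\gamma)k$.

\begin{theorem}
\label{th.quant}
Let $0<x\le1$. Every regular graph with $\mu\le x$ satisfies
\begin{equation}
C\le x-\frac15\Delta(x)+\frac{3\gamma}{x^2}.
\end{equation}
For $x<1$ there are regular graphs with $\gamma\to0$, $\mu\to x$ and $C\to x-\Delta(x)$.
\end{theorem}

\begin{proof}
The examples were given after Eq.~(\ref{eq.F}). For the bound, put $\Lambda=(x+\gamma)k$ and $D=k/\Lambda$. Let $A_v$ be the adjacency matrix of the subgraph induced by $\Gamma_v$, and let $\ell_1,\dots,\ell_k$ be the eigenvalues of $A_v/\Lambda$. By Eq.~(\ref{eq.mix}) and the Perron--Frobenius theorem, $|\ell_i|\le1$. The sum of the entries of $A_v$ is $(A^3)_{vv}$, and it is at most $\Lambda k$. Therefore
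\begin{equation}
Q_v:=D-\frac{(A^3)_{vv}}{\Lambda^2}=D-\sum_i\ell_i^2\ge0 .
\label{eq.Q}
\end{equation}
The average of $Q_v$ over the vertices is $\overline Q=D-D^2C$. We shall show that $\overline Q$ can be small only if $D$ is close to an integer.

Let $\Lambda^3I_v$ be the number of triples $(y,z,w)\in\Gamma_v^3$ in which $z$ is adjacent to both $y$ and $w$, while $y$ and $w$ are not adjacent. The case $y=w$ is included. The degree of $z$ inside $\Gamma_v$ is $T_{vz}$, so
\[
\sum_{z\in\Gamma_v}T_{vz}=(A^3)_{vv},\qquad\sum_{z\in\Gamma_v}T_{vz}^2=\operatorname{Tr}A_v^3+\Lambda^3I_v .
\]
Expanding the square, we obtain the identity
\begin{equation}
\sum_i\ell_i^2(1-\ell_i)+\frac1{\Lambda^3}\sum_{z\in\Gamma_v}(\Lambda-T_{vz})^2=Q_v+I_v .
\label{eq.id}
\end{equation}

Next we bound the average $\overline I$ of $I_v$. For a vertex $y$, let $\psi^y_w=T_{yw}$ if $w\notin\Gamma_y$, and $\psi^y_w=0$ otherwise. In a triple counted by $I_v$, both $v$ and $z$ are common neighbours of $y$ and $w$. Hence
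\[
\Lambda^3\sum_vI_v\le\sum_y\|\psi^y\|^2 .
\]
The nonnegative vector $\phi=\mathbf 1_{\Gamma_y}+\psi^y/\Lambda$ satisfies
\[
\langle\phi,A\phi\rangle\ge(A^3)_{yy}+\frac{2\|\psi^y\|^2}\Lambda,\qquad
\Lambda\|\phi\|^2=\Lambda k+\frac{\|\psi^y\|^2}\Lambda,\qquad
\sum_w\phi_w\le k(1+D).
\]
Since $xk\le\Lambda$, Eq.~(\ref{eq.mix}) gives $\Lambda^{-3}\|\psi^y\|^2\le Q_y+\gamma D^2(1+D)^2$. Thus
\begin{equation}
\overline I\le\overline Q+\gamma D^2(1+D)^2 .
\label{eq.I}
\end{equation}

The function $g$ is subadditive. Indeed, it is periodic, and for $u,u'\in[0,1)$ the difference $g(u)+g(u')-g(u+u')$ equals $2uu'$ if $u+u'<1$, and $2(1-u)(1-u')$ otherwise. Also, $g(u)\le u$ for $u\ge0$. Equations~(\ref{eq.Q}) and (\ref{eq.id}) now give
\[
g(D)\le Q_v+\sum_i\ell_i^2(1-\ell_i^2)\le Q_v+2\sum_i\ell_i^2(1-\ell_i)\le3Q_v+2I_v .
\]
Averaging and using Eq.~(\ref{eq.I}), we find $g(D)\le5\overline Q+2\gamma D^2(1+D)^2$. After division by $5D^2$ this becomes
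\[
C\le x+\gamma-\frac15\Delta(x+\gamma)+\frac25\gamma(1+D)^2 .
\]
The theorem follows from $\Delta(x+\gamma)\ge\Delta(x)-\gamma$ and $1+D\le2/x$.
\end{proof}

The same proof identifies the graphs that reach the diagonal.

\begin{corollary}
\label{cor.rigid}
Suppose that a sequence of regular graphs has $\gamma\to0$, and that $C$ and $\mu$ tend to the same limit $x>0$. Then $x=1/r$ for an integer $r$. Moreover, for all but $o(N)$ vertices $v$, the subgraph induced by $\Gamma_v$ can be turned into $r$ disjoint cliques of size $(1+o(1))k/r$ by adding and deleting $o(k^2)$ edges.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th.quant} to each graph, with its own value of $\mu$ as the bound. In the limit this gives $\Delta(x)=0$, so $x=1/r$. In the notation of the proof, $\overline Q\to0$, and then $\overline I\to0$ by Eq.~(\ref{eq.I}). The triples with $y=w$ alone give $\overline I\ge Ck^2/\Lambda^3$, so $k\to\infty$.

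By Markov's inequality, $Q_v+I_v=o(1)$ for all but $o(N)$ vertices. For such a vertex, $\Gamma_v$ contains $o(k^3)$ induced paths on three vertices. By Eq.~(\ref{eq.id}), all but $o(k)$ of the degrees inside $\Gamma_v$ are $(1+o(1))k/r$.

The induced removal lemma~\cite{AFKS} states that a graph on $k$ vertices with $o(k^h)$ induced copies of a fixed $h$-vertex graph can be freed of all of them by changing $o(k^2)$ pairs. A graph with no induced path on three vertices is a disjoint union of cliques. The statement about the degrees survives the change, so cliques of size $(1+o(1))k/r$ cover all but $o(k)$ vertices. There must be exactly $r$ of them, and the remaining vertices can be absorbed into one.
\end{proof}

\subsection{Graphs without large negative eigenvalues}

For a regular graph $R=(1-\lambda_N/k)/(1-\mu)$. The ratio of the two sides of Eq.~(\ref{eq.Rmu}) thus tends to $1$ precisely when $\lambda_N/k\to0$. In this class, which contains the graphs $H_{q,m}$, the whole curve $F$ is optimal.

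\begin{theorem}
\label{th.psd}
Let $0<x<1$. Consider a sequence of regular graphs with $\gamma\to0$, $\limsup\mu\le x$ and $\lambda_N/k\to0$. For every $\epsilon>0$, all but $o(N)$ vertices satisfy $c_v\le F(x)+\epsilon$. In particular $\limsup C\le F(x)$, and some sequence of this class attains equality.
\end{theorem}

The proof uses the following lemma, which is proved in the Appendix.

\begin{lemma}
\label{lem.cell}
For $M\ge1$ and $0<\epsilon<1$ there is $\theta>0$ with the following property. Suppose that a graph has at most $Mk$ vertices, degrees at most $k$, and all its eigenvalues in $[-\theta k,\rho k]$, where $0\le\rho\le1$. Then all but at most $\epsilon k$ of its vertices satisfy $(A^3)_{vv}\le(\rho^2+\epsilon)k^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th.psd}]
Let $e(X)$ be the number of ordered pairs of adjacent vertices in a set $X$. We shall cut a typical neighbourhood into almost disconnected pieces $Y$, each with $e(Y)$ at most about $x^2k^2$.

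Fix $0<\epsilon<1$, and put $\delta=\epsilon^2$ and $j_0=\lceil1/\delta\rceil$. For each vertex $y$ define
\[
S_0(y)=\Gamma_y,\qquad S_{j+1}(y)=S_j(y)\cup\{z:|\Gamma_z\cap S_j(y)|\ge\delta k\}.
\]
Counting edges gives $|S_{j+1}(y)|\le(1+1/\delta)|S_j(y)|$. So all the sets with $j\le j_0$ have at most $Mk$ vertices, where $M$ depends only on $\epsilon$. By interlacing and Eq.~(\ref{eq.mix}), the subgraphs that they induce have their eigenvalues between $-o(k)$ and $(x+o(1))k$.

For $y\in\Gamma_v$, say that $y$ is \emph{good} for $v$ if
\begin{equation}
e\bigl(\Gamma_v\cap S_j(y)\bigr)\le(x^2+\epsilon^2)k^2\qquad\text{for all } j\le j_0 .
\label{eq.good}
\end{equation}
Since $v\in S_j(y)$, the left side counts the closed walks of length three from $v$ inside $S_j(y)$. Lemma~\ref{lem.cell}, applied with an arbitrarily small tolerance, shows that each $y$ fails to be good for only $o(k)$ of its neighbours, uniformly in $y$. Hence all but $o(N)$ vertices $v$ have at most $\epsilon k$ neighbours that are not good for $v$. Fix such a vertex.

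Let $y$ be good for $v$. The sets $X_j=\Gamma_v\cap S_j(y)$ increase with $j$, so $|X_{j+1}\setminus X_j|\le\delta k$ for some $j<j_0$. Put $X(y)=X_j$. This set contains $\Gamma_v\cap\Gamma_y$. Every vertex of $\Gamma_v\setminus X_{j+1}$ has fewer than $\delta k$ neighbours in it. Therefore at most $2\delta k^2$ edges join $X(y)$ to the rest of $\Gamma_v$.

Now start from $W=\Gamma_v$. As long as some good $y$ has at least $\epsilon k$ neighbours in $W$, remove the piece $W\cap X(y)$ from $W$. Each piece has at least $\epsilon k$ vertices, so we obtain at most $1/\epsilon$ disjoint pieces $Y_i$. The final remainder satisfies $e(W)\le2\epsilon k^2$.

An edge from $Y_i$ to a later piece, or to the remainder, leaves the set $X(y)$ used to define $Y_i$. There are thus at most $2\delta k^2/\epsilon=2\epsilon k^2$ such edges in all. With $a_i=|Y_i|/k$, Eq.~(\ref{eq.good}) gives
\[
c_v\le\sum_i\min(a_i^2,x^2+\epsilon^2)+6\epsilon\le\sum_i\min(a_i,x)^2+7\epsilon\le F(x)+7\epsilon .
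\]
As $\epsilon$ is arbitrary, this proves the bound. Equality is attained by the graphs described after Eq.~(\ref{eq.F}).
\end{proof}

\subsection{Comparisons}

Consider the graphs of Ref.~\cite{CLP}, with $k\to\infty$, $\gamma\to0$ and $b/k\to c\in(0,1)$. If $c>1/2$, Theorem~\ref{th.main} raises the leading term of Eq.~(\ref{eq.clp}) from $ck$ to $\mu_*(c)k$. For any $c$, Corollary~\ref{cor.rigid} shows that this leading term can be correct only if $1/c$ is an integer, and only if almost all neighbourhoods resemble those of their examples.

Rewired rings are far from optimal. Let $p_1$ and $p_2$ be the probabilities of short and long links in a one-dimensional DPRG, and put $\xi=p_1-p_2>0$. For $N\to\infty$ followed by $\gamma\to0$, the results of Ref.~\cite{RG} give
\begin{equation}
C=\frac34\xi^3,\qquad\mu=\xi,\qquad R=\frac{1+\omega\xi}{1-\xi},
\label{eq.dprg}
\end{equation}
where $\omega=-\min_u(\sin u)/u\approx0.2172$. As $C$ approaches $3/4$, the gap closes and $R$ diverges. With the same clustering, degree and average distance, the graphs $H_{q,m}$ reach $\mu\approx0.854$ and $R\approx6.83$.

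\section{Some applications}
\label{sec:app}

\subsection{Mixing rate}

On a connected regular graph, the mixing rate of the simple random walk is $\max(\lambda_2,-\lambda_N)/k$~\cite{Lov}. A smaller value means faster convergence. By Theorem~\ref{th.main} and Proposition~\ref{prop.H}, the best mixing rate of a regular graph with all $c_v\ge c>1/2$ tends to $\mu_*(c)$ in the limit of small density.

For walks on groups the uniformity hypothesis is automatic. Let $S$ be a symmetric subset of a finite abelian group of order $N$, with $0\notin S$. Suppose that $u+w\in S$ for at least $c|S|^2$ pairs $(u,w)\in S^2$, where $1/2<c<1$. The Cayley graph of $S$ has $c_v\ge c$ at every vertex. For each fixed $x<\mu_*(c)$, Theorem~\ref{th.main}(a) then provides at least a constant times $N/|S|$ characters $\chi$ with
\[
\sum_{u\in S}\chi(u)>x|S| .
\]
The value $\mu_*(c)$ cannot be improved, because $H_{q,m}(a,1-a)$ is the Cayley graph of a union of two subgroups with the zero removed.

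\subsection{Synchronization of coupled oscillators}

For identical oscillators whose master stability function is negative on a bounded interval, some coupling strength makes the synchronous state linearly stable exactly when $R<\beta$. The number $\beta$ depends on the oscillators and on the form of the coupling, and not on the graph~\cite{PC,BP}.

For $\beta>2$, the equation $R_*(c)=\beta$ has the solution
\begin{equation}
c_*(\beta)=1-\frac2\beta+\frac2{\beta^2}.
\end{equation}
By Theorem~\ref{th.main} this is a sharp threshold for uniform clustering. If $c<c_*(\beta)$, there are synchronizable graphs of arbitrarily small density in which every vertex has $c_v\ge c$. If $c>c_*(\beta)$, no graph of sufficiently small density with this property is synchronizable.

If only the average clustering of a regular graph is prescribed, Theorem~\ref{th.avg} places the threshold between $c_*(\beta)$ and $\beta/(\beta+2)$. Table~\ref{tab} compares these values with Eq.~(\ref{eq.dprg}). It covers the range $5\le\beta\le100$ quoted in Ref.~\cite{RG} for chaotic oscillators, and the value $\beta=37.85$ used there.

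\begin{table}[h]
\caption{Supremum of the clustering compatible with $R<\beta$, in the limit of small density.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{cccc}
$\beta$ & DPRG on a ring & optimum, uniform clustering & upper bound, average clustering (regular graphs)\\
\hline
5 & 0.338 & 0.6800 & 0.7143\\
37.85 & 0.680 & 0.9486 & 0.9498\\
100 & 0.723 & 0.9802 & 0.9804\\
\end{tabular}
\end{ruledtabular}
\end{table}

\section{Conclusions}
\label{sec:conc}

High clustering is compatible with the shortest possible distances, but it limits both mixing and synchronization. For graphs of small density in which almost every vertex has clustering at least $c>1/2$, we have found this limit exactly. It is reached by graphs made of two overlapping systems of cliques, which perform much better than rewired rings.

We conjecture that $\limsup C\le F(x)$ for every sequence of regular graphs with $\gamma\to0$ and $\limsup\mu\le x$. We have not proved this in full. Theorem~\ref{th.main} gives the first arc of $F$ when the local clustering is asymptotically the same at almost all vertices. Theorem~\ref{th.psd} gives all the arcs when $\lambda_N/k\to0$. Without either assumption, Theorem~\ref{th.quant} gives the exact value at the points $1/r$, and the distance to the diagonal to within a factor of five. Our optimal graphs have growing degree, and we have not determined the optimum at fixed degree or at fixed positive density.

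\section*{Appendix}

Here we prove Lemma~\ref{lem.cell}. We group the vertices according to their coordinates in the leading eigenvectors, an idea taken from spectral proofs of regularity lemmas~\cite{FK,Sze}. Under stronger bounds on $|\lambda_N|$, a relation between the least eigenvalue and clique structure was established in Ref.~\cite{JMTZ}.

Put $\delta=\epsilon/9$, and let $u_i$ be an orthonormal basis of eigenvectors. Since $\operatorname{Tr}A^2\le Mk^2$, at most $M/\delta^2$ eigenvalues exceed $\delta k$. To each vertex we assign the vector
\[
\zeta_v=\bigl(\sqrt{\lambda_i}\,u_i(v)\bigr)_{i:\,\lambda_i>\delta k}.
\]
The sum $\sum_i\lambda_i^2u_i(v)^2$ is the degree of $v$, so it is at most $k$. It follows that
\begin{equation}
|\zeta_v|^2\le\frac1\delta,\qquad(A^3)_{vv}=\sum_i\lambda_i^3u_i(v)^2\le\rho^2k^2|\zeta_v|^2+\delta k^2 .
\label{eq.zeta}
\end{equation}

The vectors $\zeta_v$ lie in a ball whose radius and dimension are bounded in terms of $M$ and $\delta$. Divide this ball into at most $n_0=n_0(M,\delta)$ cells of diameter at most $\delta$, and set $\theta=\delta\epsilon/n_0$. The cells that contain fewer than $\epsilon k/n_0$ vertices account for at most $\epsilon k$ vertices in total.

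Let $X$ be the set of vertices in any other cell. As no eigenvalue is smaller than $-\theta k$,
\[
|X|^2\ge\langle\mathbf 1_X,A\mathbf 1_X\rangle\ge\Bigl|\sum_{v\in X}\zeta_v\Bigr|^2-\theta k|X| .
\]
The mean of $\zeta_v$ over $X$ therefore has squared norm at most $1+\theta k/|X|\le1+\delta$. Every $v\in X$ then has $|\zeta_v|\le1+2\delta$, and Eq.~(\ref{eq.zeta}) gives
\[
(A^3)_{vv}\le\bigl[\rho^2(1+2\delta)^2+\delta\bigr]k^2\le(\rho^2+9\delta)k^2=(\rho^2+\epsilon)k^2 .
\]
This proves the lemma.

\end{document}
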